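\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\Ucal}{\mathcal{U}}

\begin{document}

\begin{frontmatter}

\title{Weak freeness of the generalised Tukey depth by use of binary expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blocher and Schollmeyer proved that the generalised Tukey depth on a finite formal context is weakly free: it is quasiconcave, and every quasiconcave depth function is an isotone transform of it for a suitable probability measure. In this article we reduce their theorem to two elementary identities. The Tukey depth is a minimum of probabilities, and a quasiconcave function is a minimum of maxima over the same sets. When the point masses are powers of two, the leading binary digit of a probability determines the corresponding maximum. The argument needs no recursion and no estimate of the depth, and it yields an explicit measure and transform that do not depend on the context. We also give a short proof that the generalised Tukey depth need not be strongly free.
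\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A \textit{depth function} ranks the points of a space from central to outlying, relative to a probability measure. The classical example on $\Rbb^d$ is the Tukey depth, see \cite{tukey75,donoho92}, and axioms for such functions are given in \cite{zuo00,mosler13}. For data without a vector space structure, \textit{formal concept analysis} supplies a substitute for the convex sets. On this basis \cite{blocher22} introduced the \textit{generalised Tukey depth}, and Blocher and Schollmeyer \cite{blocher25} developed a system of structural properties by which it can be assessed. Their central result on this depth is a universality theorem \cite[Theorem~9]{blocher25}. On a finite set of objects the generalised Tukey depth is \textit{weakly free}, that is, it is quasiconcave and can reproduce every quasiconcave depth function.

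The only earlier proof known to us is the one in \cite{blocher25}. It divides the objects into layers of equal target depth, bounds the Tukey depth on each layer from both sides, and chooses the masses recursively so that these bounds separate the layers. The transform is then defined on the resulting depth values and extended to the real line. Quasiconcavity is shown separately, by contradiction and through an equivalence with a condition on contour sets.

The aim of this article is a simpler proof of the full theorem. We write the Tukey depth of an object $g$ as the minimum of $P(U)$ over a family of sets $U$. A quasiconcave function $e$ turns out to be the minimum of $\max_U e$ over the same family. It is therefore enough to find $P$ and an isotone $f$ with $f(P(U))=\max_U e$ for all non-empty $U$. This problem involves neither the context nor the depth, and binary notation solves it.

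Both ingredients have precedents. Min--max representations of functions whose level sets are closed under a closure operator belong to generalised quasiconvex duality, see Volle \cite{volle85}. Measures in which every atom outweighs all smaller atoms together are known as \textit{big-stepped probabilities}, see \cite{snow99,benferhat99}, and they are known to refine the order of events given by a maximum, see \cite{dubois04}. The proof in \cite{blocher25} also uses a separating attribute and rapidly growing masses, and Example~\ref{ex:growth} shows that the latter cannot be avoided. Our contribution is to combine the two identities so that the layers, the recursion, the depth bounds and the extension step all drop out. No result from the cited works is needed in our proofs.

Section~\ref{sec:motivation} shows the idea on four objects. Sections~\ref{sec:fca} to~\ref{sec:properties} fix the definitions. All proofs are in Section~\ref{sec:tukey}, where the main result is Theorem~\ref{th:weak}, and Section~\ref{sec:conclusion} concludes.

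\section{Motivation}\label{sec:motivation}

The following data structure is the hierarchical nominal example of \cite{blocher25}.

\begin{example}\label{ex:hier}
Four objects $a_1,a_2,b_1,b_2$ fall into two classes $\{a_1,a_2\}$ and $\{b_1,b_2\}$. There are six attributes, one for each class and one for each single object. The Tukey depth of an object is the least probability of lacking one of the attributes that this object lacks.

Suppose that we want to reproduce the target depths $e(a_1)=2$, $e(a_2)=1$ and $e(b_2)=e(b_1)=0$. Give $a_1,a_2,b_2,b_1$ the masses $8,4,2,1$, divided by $15$. Fifteen times the Tukey depths are then $11,7,3,3$, or in binary notation
\[
1011,\qquad 0111,\qquad 0011,\qquad 0011 .
\]
The four digits stand for $a_1,a_2,b_2,b_1$, so each number lists the members of a minimising set. The leading ones point to $a_1,a_2,b_2,b_2$, whose target depths are $2,1,0,0$. Thus reading off the leading digit recovers $e$.
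\end{example}

\section{Formal concept analysis}\label{sec:fca}

We need only the basic notions of \cite{ganter99}.

\begin{definition}
A \textit{formal context} $\Kbb=(G,M,I)$ consists of a non-empty set $G$ of objects, a set $M$ of attributes and a relation $I\subseteq G\times M$, where $(g,m)\in I$ is read as ``$g$ has $m$''. For $A\subseteq G$ let $\Psi(A)$ be the set of attributes shared by all objects in $A$. For $B\subseteq M$ let $\Phi(B)$ be the set of objects having all attributes in $B$. The sets $\Phi(B)$ are the \textit{extents}, and $\gamma(A)=\Phi(\Psi(A))$ is the \textit{closure} of $A$.
\end{definition}

We omit the braces around single objects and attributes. Two facts are immediate from the definition. First, $g\notin\gamma(A)$ means that $g$ lacks an attribute shared by all of $A$. Second, an extent $\Phi(B)$ that contains $A$ also contains $\gamma(A)$, because then $B\subseteq\Psi(A)$.

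\section{Definition of the generalised Tukey depth}\label{sec:definition}

A \textit{depth function} assigns a number $D(g,\Kbb,P)\ge0$ to an object $g$, a context $\Kbb$ and a probability measure $P$ on $G$ for which the extents are measurable. On a finite $G$ we define measures on all subsets; they may be restricted to any smaller $\sigma$-field containing the extents.

\begin{definition}[\cite{blocher22,blocher25}]
With the convention $\sup\emptyset=0$, the \textit{generalised Tukey depth} is
\[
T(g,\Kbb,P)=1-\sup_{m\in M\setminus\Psi(g)}P(\Phi(m)).
\]
\end{definition}

Passing to complements, we can write this as
\begin{equation}\label{eq:T}
T(g,\Kbb,P)=\inf_{U\in\Ucal(g)}P(U),\qquad\text{where}\quad
\Ucal(g)=\{G\}\cup\{G\setminus\Phi(m)\mid m\in M\setminus\Psi(g)\}.
\end{equation}
The set $G$ is included to cover an object that has all attributes. Every member of $\Ucal(g)$ contains $g$. If $G$ is finite, then so is $\Ucal(g)$, whatever the size of $M$, and the infimum is a minimum.

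\section{Structural properties}\label{sec:properties}

We recall the properties from \cite{blocher25} that concern us, keeping their labels. Fix a context $\Kbb$. A function $e:G\to\Rbb_{\ge0}$ is
\begin{enumerate}
\item[(P7i)] \textit{contourclosed} if the contour set $\{g\in G\mid e(g)\ge\alpha\}$ is an extent for every value $\alpha$ of $e$,
\item[(P7ii)] \textit{quasiconcave} if $e(g)\ge\inf_A e$ for all non-empty $A\subseteq G$ and all $g\in\gamma(A)$.
\end{enumerate}
If $\{g\mid e(g)\ge\alpha\}$ is an extent whenever it is non-empty, then $e$ has both properties. Indeed, for $\alpha=\inf_A e$ this extent contains $A$ and hence $\gamma(A)$.

A depth function $D$ has one of these properties if every $D(\cdot,\Kbb,P)$ has it. Any quasiconcave $e$ can itself be regarded as a depth function that ignores the measure. We say that $P$ \textit{reproduces} $e$ through $D$ if
\[
f\circ D(\cdot,\Kbb,P)=e\qquad\text{for some isotone (non-decreasing) } f:\Rbb\to\Rbb .
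\]
With respect to quasiconcavity and the family of all probability measures, a quasiconcave depth function $D$ is
\begin{enumerate}
\item[(P12)] \textit{weakly free} if every quasiconcave $e$ is reproduced by some $P$,
\item[(P13)] \textit{strongly free} if, for every $\varepsilon>0$, the reproducing measures can all be taken from one class of diameter at most $\varepsilon$ in the distance $\sup_A|P(A)-Q(A)|$.
\end{enumerate}
In \cite{blocher25}, Property (P12) only asks that $f\circ D(\cdot,\Kbb,P)$ and $e$ induce isomorphic orders. Equality, which is also what is proved there, implies this.

\section{Analysis of the generalised Tukey depth}\label{sec:tukey}

\subsection{Order preserving properties}

On $\Rbb^d$, the Tukey contour sets are intersections of halfspaces of large probability, see \cite{rousseeuw99}. The same description, which \cite{blocher25} uses as motivation for the definition, proves \cite[Theorem~7]{blocher25} directly.

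\begin{theorem}\label{th:qc}
On every formal context, $T$ is contourclosed and quasiconcave.
\end{theorem}

\begin{proof}
Let $\alpha\le1$. By definition, $T(g,\Kbb,P)\ge\alpha$ holds if and only if $g$ has every attribute $m$ with $P(\Phi(m))>1-\alpha$. So the contour set at level $\alpha$ is the extent of the set of these attributes.
\end{proof}

\subsection{Universality properties}

We now prove the main theorem, \cite[Theorem~9]{blocher25}.

\begin{theorem}\label{th:weak}
On every formal context with finitely many objects, $T$ is weakly free. Explicitly, let $e$ be quasiconcave, number the objects so that $e(g_1)\le\dots\le e(g_n)$, and put
\[
P(\{g_i\})=p_i=\frac{2^{i-1}}{2^n-1},\qquad f(t)=\max\{e(g_i)\mid p_i\le t\},
\]
where $\max\emptyset=0$. Then $f$ is isotone and $f\circ T(\cdot,\Kbb,P)=e$.
\end{theorem}

\begin{proof}
$T$ is quasiconcave by Theorem~\ref{th:qc}, and $f$ is clearly isotone. If $g_j$ is the last element of a non-empty set $U\subseteq G$, then $p_j\le P(U)<2p_j$. Hence
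\begin{equation}\label{eq:binary}
f(P(U))=e(g_j)=\max_U e .
\end{equation}
Next, for every $g\in G$,
\begin{equation}\label{eq:minmax}
\min_{U\in\Ucal(g)}\max_U e=e(g).
\end{equation}
Indeed, every $U\in\Ucal(g)$ contains $g$, so it suffices to find one that avoids $A=\{h\mid e(h)>e(g)\}$. If $A$ is empty, take $G$. Otherwise $e(g)<\min_A e$, so $g\notin\gamma(A)$ by quasiconcavity. Then $g$ lacks an attribute $m$ shared by all of $A$, and we take $G\setminus\Phi(m)$.

An isotone function commutes with finite minima, so \eqref{eq:T}, \eqref{eq:binary} and \eqref{eq:minmax} give
\[
f(T(g,\Kbb,P))=\min_{U\in\Ucal(g)}f(P(U))=\min_{U\in\Ucal(g)}\max_U e=e(g).\qedhere
\]
\end{proof}

\begin{remark}
The pair $(P,f)$ depends only on $e$, and \eqref{eq:binary} does not use quasiconcavity. So for an arbitrary $e:G\to\Rbb_{\ge0}$ and for all contexts $\Kbb$ on $G$ at once, $f\circ T(\cdot,\Kbb,P)$ equals the left-hand side of \eqref{eq:minmax}. This is the smallest quasiconcave function above $e$. It lies above $e$, and it is quasiconcave as an isotone transform of $T$ on a finite set. It lies below every quasiconcave $e'\ge e$, by \eqref{eq:minmax} applied to $e'$. Thus the quasiconcave hull, which \cite{blocher24} uses to modify the union-free generic depth, is always a transformed Tukey depth when $G$ is finite.
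\end{remark}

If $P$ reproduces $e$ through $T$, then
\begin{equation}\label{eq:strict}
e(g)<e(h)\quad\Longrightarrow\quad T(g,\Kbb,P)<T(h,\Kbb,P).
\end{equation}
This observation shows that the exponential masses and the finiteness assumption in Theorem~\ref{th:weak} are both needed.

\begin{example}\label{ex:growth}
Let $k\ge3$, $G=\{x_1,y_1,\dots,x_k,y_k\}$, $e(x_i)=e(y_i)=i$ and $L_i=\{g\mid e(g)\le i\}$. Take attributes with the extents $G\setminus L_i$ and $G\setminus\{y_i\}$ for $1\le i\le k$. The contour sets of $e$ are extents, so $e$ is quasiconcave. By \eqref{eq:T}, the Tukey depths of $x_i$ and $y_i$ are $P(L_i)$ and $P(\{y_i\})$. If $P$ reproduces $e$, then \eqref{eq:strict} gives $P(\{y_{i+1}\})>P(L_i)$, and therefore $P(L_{i+1})>2P(L_i)$, for $i<k$. It follows that $P(\{y_k\})>2^{k-3}P(\{y_2\})>0$.
\end{example}

\begin{example}\label{ex:infinite}
Let $G=\mathbb{N}$ and take an attribute with extent $G\setminus\{j\}$ for each $j$. Every subset is an extent, so $e(j)=j$ is quasiconcave. Here $T(j,\Kbb,P)=P(\{j\})$, and \eqref{eq:strict} would require an infinite strictly increasing sequence of point masses. Hence $T$ is not weakly free.
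\end{example}

The companion result \cite[Theorem~10]{blocher25} also follows quickly from \eqref{eq:strict}. Indicator functions suffice as targets.

\begin{theorem}\label{th:strong}
On the context of Example~\ref{ex:hier}, $T$ is not strongly free. Every class of measures that reproduces all quasiconcave functions has diameter greater than $1/12$.
\end{theorem}

\begin{proof}
Fix a measure $Q$ in the class and an object $g$ with $Q(\{g\})\le1/4$. Let $h$ be the other object in the same pair as $g$, and let $C=G\setminus\{g,h\}$. As $\{g\}$ is an extent, its indicator function is quasiconcave, and so it is reproduced by some $P$ in the class. By \eqref{eq:strict},
\[
\max\{P(\{h\}),P(C)\}=1-T(g,\Kbb,P)<1-T(h,\Kbb,P)=\max\{P(\{g\}),P(C)\}.
\]
Thus $P(\{g\})$ exceeds both $P(\{h\})$ and $P(C)$. These three numbers sum to one, so $P(\{g\})>1/3$ and $P(\{g\})-Q(\{g\})>1/12$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

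The generalised Tukey depth is a minimum of sums, a quasiconcave function is a minimum of maxima, and binary masses let a sum determine its largest term. These facts prove weak freeness on every finite set of objects. They leave two questions for further research.

\textbf{Infinite object sets:} Example~\ref{ex:infinite} rules out a general extension of Theorem~\ref{th:weak}. It would be useful to know which quasiconcave functions can be reproduced on particular infinite contexts, such as the halfspace context on $\Rbb^d$.

\textbf{Dependence on the scaling method:} The masses in Theorem~\ref{th:weak} work for all contexts but are very unbalanced. Example~\ref{ex:growth} and Theorem~\ref{th:strong} show that some contexts force an imbalance. It remains to describe the contexts for which nearly uniform masses suffice.

\end{document}
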